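\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\err}{\operatorname{error}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}

\title{Beating Majority Voting, by One Likelihood Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that tasks and workers come in $d$ hidden types, and that a worker is
correct with probability $p$ on tasks of her own type and guesses on all others.
Shah and Lee proved that $\frac{16d}{(2p-1)^2}\ln\frac{6d}{\alpha}$ responses per
task suffice for an expected error of $\alpha$, whereas the cost of majority voting
is quadratic in $d$. Their proof, like its successors, recovers the worker types,
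checks that each type is well staffed, and matches tasks to types.

We give a proof that needs none of these steps. We send every task to the same
workers and maximize the likelihood. A single inequality then bounds the number of
wrong answers, with no tail bound and no threshold to tune. The design is
non-adaptive and uses half as many responses, up to rounding. The proof also shows
that a number of tasks linear in the number of workers is enough.
\end{abstract}

\section{Introduction}

\noindent{\bf Specialized crowds: background.}
A majority vote treats each task in isolation. This is wasteful when only a few of
the respondents know the subject of the task, because their votes are drowned by
guesses. Responses to other tasks can help, since they carry information about which
workers share a specialty. The $d$-type specialization model of Shah and Lee
\cite{ShahLee} isolates this effect. Their main theorem
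\cite[Theorem 3.1]{ShahLee} says that, when tasks far outnumber workers, pooling
information across tasks lowers the number of responses per task from order $d^2$ to
order $d\ln d$. That theorem is the subject of this paper. We do not revisit the
separate graphon lower bounds of \cite{ShahLee}.

\medskip
\noindent{\bf Specialized crowds: prior work.}
The proof in \cite{ShahLee} builds an adaptive two-stage algorithm with three tuning
parameters. All workers answer a pilot batch of tasks and are clustered greedily by
their rates of agreement. Each remaining task goes to a fixed number of workers from
every cluster, and the most lopsided cluster decides the answer. The analysis
controls three failure events, each by a Chernoff bound and a union bound:
\begin{itemize}
\item[(i)] the clusters differ from the worker types;
\item[(ii)] some type has too few workers;
\item[(iii)] the vote of some cluster is far from its mean, so that the task may be
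matched to the wrong type.
\end{itemize}
The cost of the pilot batch is then spread over all the tasks.

Kim and Chung \cite{KimChung} allow unmatched workers to do better than guessing.
The proof of their Theorem 1 goes through the same three events and adds the analysis
of a weighted vote. Kim, Lee and Chung \cite{KimLeeChung} treat general reliability
matrices, again by clustering the workers and then identifying the reliable clusters.
In a related model with two task types, Mandal et al.\ \cite{Mandal} begin by
clustering the tasks. The original argument is the simplest earlier proof of the
theorem that we know of.

\medskip
\noindent{\bf Specialized crowds: our contribution.}
The theorem asks only for the answers, so we bound the number of wrong answers
directly and never show that any type is recovered. The key observation is that
\emph{no grouping of the workers can explain a wrong answer}. If the answer to a task
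is $+1$, its experts lean towards $+1$. Under any hypothesis with answer $-1$, nobody
leans towards $+1$, whatever types that hypothesis assigns. Wrong answers are
therefore penalized uniformly over all groupings, and we can simply sum over the
groupings. This replaces the two stages, the three events and the accounting for the
pilot batch. The proof is in Section \ref{sec:main}. Its only tools are the
Cauchy--Schwarz and Jensen inequalities.

The theorem makes no claim about running time, and our estimator searches over all
groupings. Section \ref{sec:fast}, which is not needed for the theorem, derives a
polynomial time variant in a few more lines.

\medskip
\noindent{\bf Likelihood bounds: prior work.}
Summing square roots of likelihood ratios and applying Jensen's inequality is a
classical method in density estimation; see Barron and Cover \cite{BarronCover}, Li
and Barron \cite{LiBarron}, and the exposition \cite{Nowak}. Related likelihood
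bounds give the minimax rates for community detection \cite{ZhangZhou}. Enumerating
all partitions instead of recovering the true one is familiar from graphon estimation
\cite{GaoLuZhou}. In crowdsourcing, an affinity averaged over a random worker type
appears in \cite[Theorem III.1]{KimLeeChung}, for an oracle that knows all the types.
The pair correlation behind \eqref{eq:partition} below is the agreement statistic of
\cite{ShahLee}. What we add is the uniform bound \eqref{eq:answer} and its use to
prove the theorem without recovering types. No result of these papers is assumed.

\section{Model, Metrics and Baseline}

\subsection{Model}

\begin{model}[$d$-Type Specialization \cite{ShahLee}]\label{model}
There are $T$ tasks, with arbitrary unknown answers $\ba\in\{-1,1\}^T$, and $W$
workers. The task types $t_i$ and the worker types $w_j$ are unobserved, independent
and uniform on $[d]=\{1,\dots,d\}$. Given the types, the responses
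$M_{ij}\in\{-1,1\}$ are independent. The response $M_{ij}$ equals $a_i$ with
probability $p$ if $t_i=w_j$, and with probability $\frac12$ otherwise.
\end{model}

A design chooses which responses to observe. As in \cite{ShahLee}, the design and the
estimator may depend on $d$, $p$ and the target error $\alpha\in(0,1)$. We take
$p>\frac12$; if $p<\frac12$, negate all responses. Throughout,
\[
\delta=2p-1,\qquad
\ell=\ln\frac{6d}{\alpha},\qquad
n=\Big\lceil\frac{8d\ell}{\delta^2}\Big\rceil,\qquad
\gamma=\frac{\delta^4}{8d^2}.
\]
Note that $\ell>1$ and $n\le 16d\ell/\delta^2$. The theorem of \cite{ShahLee} is
stated for $T\gg W$. Its proof makes the regime precise as $W\ge16d\ell/\delta^2$ and
$T\ge C'W^3$, for a large constant $C'$.

\subsection{Metrics}

\noindent{\bf Error.}
For $\bb\in\{-1,1\}^T$, let $N(\bb)$ be the number of tasks $i$ with $b_i\ne a_i$.
The error of an estimate $\hat\ba$ is $\err(\hat\ba,\ba)=N(\hat\ba)/T$.

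\medskip
\noindent{\bf Affinity.}
We compare distributions $P,Q$ on a finite set by their Bhattacharyya affinity
\[
A(P,Q)=\sum_x\sqrt{P(x)Q(x)}=\E_{X\sim P}\sqrt{Q(X)/P(X)}\in[0,1].
\]
For product distributions it is the product of the affinities of the coordinates. We
use the standard fact that, if the means of some $\{-1,1\}$-valued statistic under
$P$ and $Q$ differ by at least $\Delta\ge0$, then
\begin{equation}\label{eq:aff}
A(P,Q)\le 1-\Delta^2/8.
\end{equation}
Indeed, by Cauchy--Schwarz,
\[
\Delta^2\le\Big(\sum|P-Q|\Big)^2
\le\sum(\sqrt P-\sqrt Q)^2\sum(\sqrt P+\sqrt Q)^2
=(2-2A)(2+2A)\le 8(1-A).
\]

\subsection{Baseline}

A random worker's response to task $i$ has mean $a_i\delta/d$. The usual guarantee
for majority voting therefore asks for $\frac{2d^2}{\delta^2}\ln\frac1\alpha$
responses per task. This quadratic dependence on $d$ is what we have to beat.

\section{Result I: Beating Majority by Maximum Likelihood}\label{sec:main}

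The following statement contains \cite[Theorem 3.1]{ShahLee}, with $C'=1$. Its budget
holds for every task, and not only on average over the tasks.

\begin{theorem}\label{thm:main}
In Model \ref{model}, let $\alpha\in(0,1)$ and $W\ge n$. Suppose that $T\ge W^3$, or
alternatively that $T\ge\frac{2\ln(2d)}{\alpha}\,W$. There is a non-adaptive design
that collects
\[
n\le\frac{16d}{(2p-1)^2}\ln\Big(\frac{6d}{\alpha}\Big)
\]
responses for each task, and an estimator $\hat\ba$, such that
$\E[\err(\hat\ba,\ba)]\le\alpha$ for every $\ba$.
\end{theorem}

\noindent{\bf One Stage Algorithm.}
Give every task to workers $1,\dots,n$, and let $M_i\in\{-1,1\}^n$ be the row of
responses to task $i$.

A \emph{grouping} $\sigma$ is an unordered partition of $[n]$ into at most $d$
blocks. There are at most $d^n$ groupings. List the blocks as
$\sigma_1,\dots,\sigma_d$ in any order, padding with empty sets. For $S\subset[n]$
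and $s\in\{-1,1\}$, let $Q_{S,s}$ be the law of $n$ independent signs that have mean
$s\delta$ on $S$ and mean $0$ elsewhere. Put
\[
P_{\sigma,s}=\frac1d\sum_{z=1}^d Q_{\sigma_z,s},
\qquad
L(\sigma,\bb)=\prod_{i=1}^T P_{\sigma,b_i}(M_i).
\]
Choose any $(\hat\sigma,\hat\ba)$ that maximizes $L$, and output $\hat\ba$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Condition on the worker types $\bw$, and let $\pi$ be the true grouping, with blocks
$\pi_y=\{j\in[n]:w_j=y\}$. The rows $M_i$ are then independent, with laws
$P_{\pi,a_i}$. We first compare such a law with its competitors.

\smallskip
\emph{Wrong answer, any grouping $\sigma$.}
For $j\in\pi_y$, the statistic $sx_j$ has mean $\delta$ under $Q_{\pi_y,s}$, and mean
at most $0$ under every $Q_{\sigma_z,-s}$. By \eqref{eq:aff}, each such coordinate
contributes a factor of at most $1-\delta^2/8$ to the affinity of these two product
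laws. The other coordinates contribute at most $1$. Since the square root is
subadditive,
\begin{equation}\label{eq:answer}
A(P_{\pi,s},P_{\sigma,-s})
\le\frac1d\sum_{y,z}A(Q_{\pi_y,s},Q_{\sigma_z,-s})
\le\sum_{y}\Big(1-\frac{\delta^2}{8}\Big)^{|\pi_y|}=:\varepsilon .
\end{equation}
Over the draw of $\bw$, each $|\pi_y|$ is Binomial$(n,\frac1d)$. Hence
$\E[\varepsilon]=d\,(1-\frac{\delta^2}{8d})^n\le de^{-\ell}=\alpha/6$.

\smallskip
\emph{Right answer, wrong grouping $\sigma\neq\pi$.}
For $j\ne k$, the mean of $x_jx_k$ under $P_{\sigma,s}$ is $\delta^2/d$ if $j$ and
$k$ share a block of $\sigma$, and $0$ otherwise. The same holds for $\pi$. Distinct
groupings disagree about some pair, so \eqref{eq:aff} gives
\begin{equation}\label{eq:partition}
A(P_{\pi,s},P_{\sigma,s})\le1-\gamma .
\end{equation}

\smallskip
\emph{The likelihood inequality.}
Almost surely $L(\hat\sigma,\hat\ba)\ge L(\pi,\ba)>0$, and therefore
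\[
e^{N(\hat\ba)}\le\sum_{\sigma}\sum_{\bb}e^{N(\bb)}
\sqrt{\frac{L(\sigma,\bb)}{L(\pi,\ba)}} .
\]
The sum over $\bb$ factors over the rows, which are independent. Taking expectations
and using \eqref{eq:answer}, \eqref{eq:partition} and $1+u\le e^u$, we get
\begin{align*}
\E\big[e^{N(\hat\ba)}\mid\bw\big]
&\le\sum_\sigma\prod_{i=1}^T
\Big(A(P_{\pi,a_i},P_{\sigma,a_i})+e\,A(P_{\pi,a_i},P_{\sigma,-a_i})\Big)\\
&\le(1+e\varepsilon)^T+d^n(1-\gamma+e\varepsilon)^T
\;\le\;\exp(e\varepsilon T)\,\big(1+d^ne^{-\gamma T}\big).
\end{align*}
By Jensen's inequality, $\E[N(\hat\ba)\mid\bw]$ is at most the logarithm of the right
side. Divide by $T$ and average over $\bw$. Since $e\,\E[\varepsilon]\le\alpha/2$,
\begin{equation}\label{eq:final}
\E[\err(\hat\ba,\ba)]\le\frac\alpha2+\frac1T\ln\big(1+d^ne^{-\gamma T}\big).
\end{equation}
If $T\ge W^3$, then $\gamma T\ge\gamma n^3\ge8n\ell^2\ge n\ell$, so the logarithm is
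at most $(de^{-\ell})^n\le\alpha/6$. If instead $T\ge 2W\ln(2d)/\alpha$, the
logarithm is at most $n\ln(2d)\le\alpha T/2$. Under either hypothesis,
\eqref{eq:final} is at most $\alpha$. \qed

\medskip
\noindent{\bf The number of tasks.}
Under the second hypothesis on $T$, even \eqref{eq:partition} can be dropped, because
the trivial bound $A\le1$ suffices. This hypothesis also reaches beyond the two-stage
algorithm, whose pilot batch alone contains
\[
R=\frac1\gamma\ln\frac{3W(W-1)}{2\alpha}
\]
tasks. For fixed $\alpha$ and $W=n$, Theorem \ref{thm:main} needs
$O(d\ln^2(2d)/\delta^2)$ tasks, while $R\ge 8d^2/\delta^4$.

\section{Result II: A Polynomial Time Variant}\label{sec:fast}

With enough tasks, the search over groupings can be replaced by the pairwise
agreement test of \cite{ShahLee}. The design is unchanged, and \eqref{eq:answer}
still takes the place of events (ii) and (iii).

\begin{theorem}\label{thm:fast}
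If $W\ge n$ and $T\ge\gamma^{-1}\ln(n^2/\alpha)$, then the conclusion of Theorem
\ref{thm:main} holds for an estimator that uses $O(Tn^2)$ arithmetic operations.
\end{theorem}

Since $W\ge n\ge3$, we have $n^2\le\frac32W(W-1)$. The condition on $T$ thus holds
whenever $T\ge R$, that is, whenever the pilot batch of \cite{ShahLee} can be formed.

\medskip
\noindent{\bf Plug-in Algorithm.}
Join distinct workers $j,k\in[n]$ if $\frac1T\sum_iM_{ij}M_{ik}>\frac{\delta^2}{2d}$,
and let $\hat\sigma$ be the partition into connected components. If it has more than
$d$ blocks, answer arbitrarily. Otherwise let $\hat a_i$ be a sign $s$ that maximizes
\[
P_{\hat\sigma,s}(M_i)=\frac{1}{2^nd}\sum_{z=1}^d\prod_{j\in\hat\sigma_z}(1+s\delta M_{ij}).
\]
The cost is dominated by the $\binom n2$ sums of length $T$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:fast}.}
Condition on $\bw$. By Hoeffding's inequality \cite{Hoeffding}, an average of $T$
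independent signs deviates from its mean by at least $u>0$ in a given direction with
probability at most $e^{-Tu^2/2}$. The pair averages have mean $\delta^2/d$ within
the blocks of $\pi$ and mean $0$ across them. Taking $u=\delta^2/(2d)$, we find that
$\hat\sigma\ne\pi$ with probability at most $\binom n2e^{-\gamma T}\le\alpha/2$.

If $\hat a_i\ne a_i$, then either $\hat\sigma\ne\pi$ or
$P_{\pi,-a_i}(M_i)\ge P_{\pi,a_i}(M_i)$. By Markov's inequality for the square root
of the likelihood ratio, the second event has probability at most
$A(P_{\pi,a_i},P_{\pi,-a_i})\le\varepsilon$. Averaging over $\bw$, each task is
answered wrongly with probability at most $\alpha/2+\alpha/6$. \qed

\section{Conclusion}

The advantage over majority voting in the $d$-type model comes from one fact: a task
has about $n/d$ experts, and each of them is evidence against the wrong answer under
every grouping of the workers. Maximum likelihood uses this evidence without first
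identifying the experts. By \eqref{eq:final}, not knowing the grouping adds at most
$n\ln(2d)$ to the bound on the expected number of mistakes over all $T$ tasks, and
this addition tends to zero as $T$ grows.

\end{document}
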